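\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Heat}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\title{Heat-Matched Descent: Optimal Private Nonconvex Optimization\\ in Spectral Geometry}
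\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the optimal accuracy of differentially private nonconvex optimization of large models in the layerwise operator norm used by Muon. The losses need only be Lipschitz. Our method, heat-matched descent, evaluates each gradient at a point blurred by the privacy noise that is still to come. An exact heat identity then removes that noise from the descent inequality. With $N$ records and layers of width $w$, the method finds a Goldstein-stationary point with error $\widetilde O((\sqrt w/(N\eps))^{1/2})$. The number of layers enters only through a logarithm. A lower bound for all private algorithms matches this rate, including its dependence on the Lipschitz constant, the objective gap and the radius, once the total rank of the layers is large. The hard instance is convex, so nonconvexity and nonsmoothness cost nothing in this regime. We also determine the rates for smooth objectives and for population risk. For nonconvex generalized linear models, the population error improves from $(N\eps)^{-3/7}$ to $(N\eps)^{-1/2}$.
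\end{abstract}

\section{Introduction}
A private training run usually sees its data through clipped gradients, each released with Gaussian noise \citep{abadi}. For a model with $D$ parameters, this noise has Euclidean length of order $\sqrt D$. Muon \citep{jordan} measures an update by the largest operator norm among its layers. In that norm, the same noise grows only with the square root of the width.

\citet{kimfan} analyze a private version of Muon. They express the mean effect of the noise on its matrix map as a heat operator, and they cancel the leading terms by extrapolation. Their stationarity bounds assume a smooth objective and grow with $D$. They leave a basic question open: what accuracy is possible in this geometry at a fixed privacy budget, by any algorithm?

The heat operator is also the main obstacle to answering it. Noise added to the parameters replaces the objective, in expectation, by its Gaussian average. For a nonsmooth network, bounding this change through curvature brings back a power of $D$. We avoid that bound by tracking the objective averaged over all \emph{future} noise. Each step moves some variance from the future to the present, which leaves this average unchanged in expectation.

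\paragraph{Contributions and scope.}
Let $C$ be the clipping threshold, $w$ the width, and $R$ the sum of the shorter sides of the weight matrices. Let $S=\Delta/r$, where $r$ is the operator-norm radius of stationarity and $\Delta$ bounds the objective gap on the initial ball. For $L$-smooth objectives, let $S=\sqrt{L\Delta}$. We show that the minimax Frobenius norm of the gradient is, up to logarithms,
\begin{equation}
 \sqrt{SC\zeta},\qquad \zeta=\frac{\sqrt w}{N\eps},
 \qquad\text{whenever}\quad C\zeta\lesssim S\le\min\{RC\zeta,\ C/\zeta\}.
 \label{eq:main}
\end{equation}
For population risk the rate gains the term $C/\sqrt N$. The upper bounds hold at every sample size and extend to other norms. The lower bound applies to every private algorithm, so no orthogonalization or bias correction can improve the worst-case rate in this range.

For fixed $S$ and $C$, the range in \eqref{eq:main} is $\sqrt w\lesssim N\eps\lesssim R\sqrt w$. We do not determine the rate for larger samples. That regime contains the Euclidean problem ($R=1$), whose gap we leave open. We report no experiments.

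\paragraph{Related work.}
For Euclidean-smooth losses, \citet{arora} and \citet{tran} obtain empirical error $\widetilde O((\sqrt D/(N\eps))^{2/3})$. \citet{arora} also give a lower bound of order $\sqrt D/(N\eps)$, and \citet{lowy} improve the upper bound in low dimension. These guarantees are vacuous when $N\eps<\sqrt D$. Private Goldstein stationarity \citep{goldstein} was studied by \citet{ztc} and \citet{klt}, whose population sample bounds are at least linear in $D$. \citet{gaponov} analyze private orthogonalized methods in general norms.

For smooth objectives, it is known that noisy descent depends on the Hessian trace in place of $D$ \citep{ma,dpzero}. Our smooth empirical upper bound is that argument, included to complete the minimax statement. Formula \eqref{eq:main} has the form of the projection-mechanism error for a \emph{single} private mean \citep{ntz}. We attain it for an entire nonconvex optimization.

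Gaussian smoothing is standard \citep{nesterov}, and decreasing smoothing schedules appear in graduated optimization \citep{hazan}. Averaging over future randomness appears in random playout \citep{rakhlin}. Our step is to match the schedule exactly to the privacy noise. The lower bound uses fingerprinting \citep{buv,dssuv}. For population risk we reweight records, an idea used by \citet{gribelyuk} for adaptive data analysis. We need a private version that preserves exact Gaussian releases, and we prove it in full.

\section{Heat-matched private descent}
\label{sec:algorithm}
\subsection{Problem and geometry}
The parameter $W=(W^{(1)},\ldots,W^{(B)})$ consists of $B$ matrices with $D$ entries in total. Each side has length at most $w$, and the shorter sides sum to $R$. Write $\norm W_F$ for the Euclidean norm of all entries, and
\[
 \norm W_\op=\max_j\|W^{(j)}\|_\op,\qquad \norm W_*=\sum_j\|W^{(j)}\|_*.
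\]
Each loss $\ell(\cdot;z)$ is $C$-Lipschitz in $\norm\cdot_F$, and $\ell$ is jointly measurable. Given $N\ge2$ records, the objective $f$ is either the empirical risk $N^{-1}\sum_i\ell(\cdot;z_i)$ or the population risk $\E_{z\sim P}\ell(\cdot;z)$. In the second case the records are independent draws from $P$.

An algorithm is $(\eps,\delta)$-DP if replacing one record changes the probability $p$ of any output event to at most $e^\eps p+\delta$. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$.

For the upper bounds, fix any norm $\norm\cdot\le\norm\cdot_F$. Let $Z$ have independent standard Gaussian entries, and choose
\begin{equation}
 \omega\ge1\quad\text{with}\quad\E\norm Z^2\le\omega^2,
 \qquad \bar\omega=\omega+2\sqrt{\log N}.
 \label{eq:omega}
\end{equation}
For $\norm\cdot_\op$, the standard Gaussian matrix bound and Gaussian concentration allow $\omega=2\sqrt w+\sqrt{2\log B}+1$. For $\norm\cdot_F$ we take $\omega=\sqrt D$. The $48$ hidden matrices of GPT-2 small have $\omega<90$ in the first norm and $\omega>9000$ in the second.

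We treat two classes of objectives. Each has a slope parameter $S$ and an error measure.

\begin{assumption}[Nonsmooth objectives]
\label{ass:nonsmooth}
For public $r,\Delta>0$, every $Y$ with $\norm{Y-W_0}\le r$ satisfies $f(Y)-\inf f\le\Delta$. Set $S=\Delta/r$ and
\[
 \err(W)=\inf_\mu\norm{\textstyle\int\nabla f\,d\mu}_F,
\]
where $\mu$ ranges over probability measures on the differentiability points $Y$ of $f$ with $\norm{Y-W}\le r$.
\end{assumption}

This is Goldstein stationarity, with the radius measured in $\norm\cdot$. An operator-norm radius $r$ lets each layer's output move by at most $r$ times the length of its input. The gap condition holds for losses with range $[0,\Delta]$. It also holds with $\Delta=f(W_0)-\inf f+Gr$ if $f$ is $G$-Lipschitz in $\norm\cdot$.

\begin{assumption}[Smooth objectives]
\label{ass:smooth}
The losses are differentiable. For public $L,\Delta>0$ we have $f(W_0)-\inf f\le\Delta$ and
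\[
 f(X+H)\le f(X)+\inner{\nabla f(X)}H+\tfrac L2\norm H^2\quad\text{for all }X,H.
\]
Set $S=\sqrt{L\Delta}$ and $\err(W)=\norm{\nabla f(W)}_F$. Here $\norm\cdot$ may be a seminorm.
\end{assumption}

For $\norm\cdot_\op$, this inequality follows from the product-space smoothness assumed by \citet{kimfan}.

\subsection{The algorithm and its matched schedule}
Algorithm~\ref{alg:main} makes one Gaussian release per step. The parameter $\kappa$ fixes the noise level of the whole run. We take $T=4N^3$, and we have not optimized this choice. Under Assumption~\ref{ass:nonsmooth}, set
\begin{equation}
 s=\frac r{\bar\omega},\qquad \eta=\frac{s}{\sqrt2\,C\kappa T},
 \qquad\text{so that}\qquad s_{t-1}^2-s_t^2=\eta^2\nu^2.
 \label{eq:match}
\end{equation}
Under Assumption~\ref{ass:smooth}, set $s=0$ and $\eta=\sqrt{\Delta/L}/(C\kappa\omega T)$.

\begin{algorithm}[t]
\caption{Heat-matched descent}
\label{alg:main}
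\begin{algorithmic}[1]
\Require Public $W_0,T,C,\kappa,s,\eta$
\State Set $\nu=C\kappa\sqrt T$ and $s_t=s\sqrt{1-t/(2T)}$ for $0\le t\le T$
\For{$t=1,\ldots,T$}
 \State Draw a fresh standard Gaussian probe $U_t$ and set $Y_t=W_{t-1}+s_{t-1}U_t$
 \State Form an average $\bar G_t$ of the per-example gradients at $Y_t$
 \State Release $\widetilde G_t=\bar G_t+\nu E_t$, with $E_t$ a fresh standard Gaussian
 \State $W_t\gets W_{t-1}-\eta\widetilde G_t$
\EndFor
\State Return $\widehat W$, drawn uniformly from $W_0,\ldots,W_{T-1}$
\end{algorithmic}
\end{algorithm}

A gradient is set to zero where it does not exist. When $s>0$, Rademacher's theorem shows that this happens with probability zero. Clipping at $C$ enforces the sensitivity bound and has no effect on our losses.

\subsection{Privacy and the gradient average}
Let $\mathcal H_t$ be generated by $W_0,\ldots,W_{t-1}$ and $U_1,\ldots,U_t$. The analysis uses only two properties of the average:
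\begin{equation}
 \E\|\bar G_t\|_F^2\le4C^2,\qquad
 \E\big\|\E[\bar G_t\mid\mathcal H_t]-\nabla f(Y_t)\big\|_F^2\le b^2.
 \label{eq:oracle}
\end{equation}

\begin{proposition}[Private gradient averages]
\label{prop:oracle}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP and satisfies \eqref{eq:oracle} in each of the following cases.
\begin{enumerate}
\item For empirical risk, use the plain average and $\kappa=4\sqrt{\log(1/\delta)}/(N\eps)$. Then $b=0$.
\item For population risk, let $\Lambda=\lceil10\log(2NTD/\delta)\rceil$. Use the reweighted average of Appendix~\ref{app:oracle} and $\kappa=200\Lambda^{3/2}/(N\eps)$. Then $b=O(C\Lambda^{5/2}/\sqrt N)$.
\end{enumerate}
\end{proposition}

The first case is Gaussian composition. In the second, reuse of the records can bias the sample gradient. We split the sample into logarithmically many parts and adjust their weights until they agree. Appendix~\ref{app:oracle} shows that few adjustments are needed, so they cost little privacy.

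\section{Exact cancellation of the privacy noise}
\label{sec:heat}
\subsection{The conditional heat identity}
Write $(\Heat_\rho f)(W)=\E f(W+\rho Z)$ and $u_t=\Heat_{s_t}f$. Let $\mathcal G_t$ be generated by $\mathcal H_t$ and $\bar G_t$.

\begin{lemma}[Matched heat identity]
\label{lem:heat}
Under \eqref{eq:match},
\begin{equation}
 \E[u_t(W_t)\mid\mathcal G_t]=u_{t-1}(W_{t-1}-\eta\bar G_t).
 \label{eq:heat}
\end{equation}
\end{lemma}

Indeed, $E_t$ is independent of $\mathcal G_t$, and $s_tZ-\eta\nu E_t$ has the law of $s_{t-1}Z$. The right side of \eqref{eq:heat} is a step without privacy noise on the smoothed objective. Moreover, the probe makes $\nabla f(Y_t)$ an unbiased estimate of $\nabla u_{t-1}(W_{t-1})$.

\subsection{Descent without a noise term}
\begin{theorem}[Finite-horizon stationarity]
\label{thm:descent}
Suppose $\kappa\ge1/N$ and \eqref{eq:oracle} holds. Under either Assumption~\ref{ass:nonsmooth} or Assumption~\ref{ass:smooth},
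\[
 \E\,\err(\widehat W)\le2\sqrt{SC\kappa\bar\omega}+5C\kappa+b.
\]
\end{theorem}

In the nonsmooth case, \eqref{eq:heat} telescopes to a mean squared gradient of order $\Delta/(\eta T)$. Privacy limits the total time $\eta T$ in just one way: the accumulated noise, whose norm is about $\eta TC\kappa\omega$, must fit inside the radius $r$. Appendix~\ref{app:descent} gives the proof.

\paragraph{What the probe corrects.}
The noise still moves the iterates, and $f(W_t)$ need not decrease. The correction concerns the potential $u_t(W_t)$, for which the cancellation is exact at every noise level. Since the blur stays inside the stationarity radius with high probability, a small gradient of $u_t$ certifies stationarity of $f$ itself. The probe is independent of the data and has no privacy cost.

\section{Minimax optimization guarantees}
\label{sec:minimax}
\subsection{Upper bounds at a fixed budget}
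Substituting Proposition~\ref{prop:oracle} into Theorem~\ref{thm:descent} gives the following result. The notation $\widetilde O$ hides powers of $\log(ND/\delta)$.

\begin{theorem}[Private stationarity]
\label{thm:upper}
Under either assumption, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP and has empirical error
\[
 \E\,\err(\widehat W)\le
 4\left(\frac{SC\bar\omega\sqrt{\log(1/\delta)}}{N\eps}\right)^{1/2}
 +\frac{20C\sqrt{\log(1/\delta)}}{N\eps}.
\]
With the reweighted average, it is $(\eps,\delta)$-DP and has population error
\[
 \E\,\err(\widehat W)=\widetilde O\left(\sqrt{\frac{SC\omega}{N\eps}}+\frac C{N\eps}+\frac C{\sqrt N}\right).
\]
\end{theorem}

\subsection{A lower bound for all private algorithms}
Now take $\norm\cdot=\norm\cdot_\op$, let every matrix have longer side $w$, and recall that $\zeta=\sqrt w/(N\eps)$.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose $\delta\le1/(100N)$ and
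\[
 k_*:=\min\{R,\ S/(C\zeta),\ \zeta^{-2}\}\ge2500.
\]
Fix either assumption and either type of risk. For every $(\eps,\delta)$-DP algorithm there is an instance with convex losses on which
\[
 \E\,\err(\widehat W)\ge c\,C\zeta\sqrt{k_*}.
\]
Under Assumption~\ref{ass:smooth}, there is also an instance with $\E\|\nabla f(\widehat W)\|_*\ge c\,C\zeta k_*$. If $S\ge C/\sqrt N$, there is a population instance with $\E\,\err(\widehat W)\ge c\,C/\sqrt N$.
\end{theorem}

The algorithm may know the loss, read every record, and use unlimited computation. The instance hides a mean in about $k_*$ columns, each with a signal of order $C\zeta$. A stationary point would reveal this mean. Appendix~\ref{app:lower} gives the proof.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
Suppose $\delta\le1/(100N)$ and $2500\,C\zeta\le S\le\min\{RC\zeta,C/\zeta\}$. Under either assumption, the minimax empirical error is $\widetilde\Theta(\sqrt{SC\zeta})$. If also $S\ge C/\sqrt N$, the minimax population error is $\widetilde\Theta(\sqrt{SC\zeta}+C/\sqrt N)$.
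\end{corollary}

In this range $k_*=S/(C\zeta)$ and $C/(N\eps)\le\sqrt{SC\zeta}$, so the two theorems match.

\paragraph{The nuclear-norm criterion.}
\citet{kimfan} measure stationarity by $\norm{\nabla f}_*$. Minimizing the inequality in Assumption~\ref{ass:smooth} over $H$ gives $\norm{\nabla f(W_0)}_*\le\sqrt{2L\Delta}$. In the range of Corollary~\ref{cor:minimax}, Theorem~\ref{thm:lower} gives a lower bound of $c\sqrt{L\Delta}$. Thus no private algorithm improves this criterion over the initialization by more than a constant factor in the worst case. The Frobenius error does improve, by a factor $\sqrt{S/(C\zeta)}$ up to logarithms.

\subsection{Two Euclidean consequences}
Taking $\norm\cdot=\norm\cdot_F$ in Theorem~\ref{thm:upper} recovers the usual Goldstein criterion.

\begin{corollary}[Euclidean Goldstein stationarity]
Let $f(W_0)-\inf f\le\Delta_0$ and $0<\alpha\le C$. Expected population error $\alpha$ at Euclidean radius $r$ is attainable privately with
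\[
 N=\widetilde O\left(\frac{C(\Delta_0+Cr)\sqrt D}{\eps r\alpha^2}\right).
\]
\end{corollary}

This replaces the linear dimension dependence of \citet{klt} by a square root. We do not claim that its dependence on $r$ and $\alpha$ is optimal.

\begin{corollary}[Generalized linear and multi-index models]
Let $\ell(W;z)=\phi_z(Wx_z)$, where $W$ has $q$ rows, $\norm{x_z}_2\le1$, and each $\phi_z$ is $C$-Lipschitz and $L$-smooth. Suppose the population risk has initial gap at most $\Delta$. A private algorithm achieves
\[
 \E\|\nabla f(\widehat W)\|_F
 =\widetilde O\left((L\Delta q)^{1/4}\sqrt{\frac C{N\eps}}+\frac C{N\eps}+\frac C{\sqrt N}\right).
\]
\end{corollary}

Here Assumption~\ref{ass:smooth} holds for the seminorm $\norm H^2=\E\norm{Hx_z}_2^2$, and the algorithm needs only the bound $\omega=\sqrt q$. For $q=1$, the earlier rank-independent privacy terms were $(N\eps)^{-2/5}$ \citep{arora} and $(N\eps)^{-3/7}$ \citep{lowy}. Up to logarithms, including those of $D$, our bound equals the rank-independent rate that \citet{arora} obtain for convex models.

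\section{Conclusion}
In spectral geometry, the privacy cost of finding a stationary point of a large model is set by its width. Blurring each query by the future privacy noise attains the optimal rate without convexity or smoothness. The method uses no orthogonalization, so within the range \eqref{eq:main}, an improved rate for Muon must come from structure beyond the assumptions considered here. The minimax rate for $S>RC\zeta$ remains open.

\appendix

\section{Private gradient averages}
\label{app:oracle}
\subsection{Privacy accounting}
For adjacent datasets, let $\mathcal L$ be the log likelihood ratio of the transcript, distributed according to the first dataset. If $\Pr\{\mathcal L>\eps\}\le\delta$ for every ordered pair, the transcript is $(\eps,\delta)$-DP. A Gaussian release with sensitivity $a$ and standard deviation $\nu$ contributes an increment $\mathcal L_t$ whose conditional moments satisfy
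\begin{equation}
 \E e^{\lambda\mathcal L_t}\le e^{\lambda(\lambda+1)a^2/(2\nu^2)}\le e^{\lambda^2a^2/\nu^2}\qquad(\lambda\ge1).
 \label{eq:gaussian}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}, empirical case]
The sensitivity is $2C/N$, so $\E e^{\lambda\mathcal L}\le\exp(4\lambda^2/(N\kappa)^2)$. Markov's inequality with $\lambda=2\log(1/\delta)/\eps$ gives $\Pr\{\mathcal L>\eps\}\le\delta$. Also $\bar G_t=\nabla f(Y_t)$ almost surely, which gives \eqref{eq:oracle}.
\end{proof}

The population case uses randomized threshold tests. As in the sparse vector technique and target charging \citep{cohen}, only their alarms cost privacy.

\begin{lemma}[Charging only alarms]
\label{lem:test}
Let $p,p'$ be laws on $\{0,1\}$ whose log odds differ by at most $\xi$. If $\lambda\ge1$ and $\lambda\xi\le1/5$, then
\[
 \E_{o\sim p}\big[(p(o)/p'(o))^\lambda e^{-5\lambda^2\xi^2o}\big]\le1.
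\]
\end{lemma}
\begin{proof}
Let $v$ be the log odds of $p'$ minus those of $p$. Put $\pi=p(1)$ and $a=5\lambda^2\xi^2\le\lambda\xi$. The expectation equals
\[
 (1+\pi(e^v-1))^\lambda\,(1+\pi(e^{-\lambda v-a}-1))
 \le\exp\big(\pi[\lambda(e^v-1)+e^{-\lambda v-a}-1]\big).
\]
Since $e^x\le1+x+x^2$ for $x\le1$, the bracket is at most $\lambda v^2-a+(\lambda v+a)^2\le\lambda^2\xi^2(1-5+4)=0$.
\end{proof}

\subsection{Multiplicative generalization}
Write $Pg$ for a population mean and $\widehat Pg$ for a sample mean. The next lemma is a form of the generalization bounds of \citet{bassily} and \citet{fs}.

\begin{lemma}
\label{lem:gen}
Let $0<\rho\le1$, $\Lambda\ge1$ and $X\sim P^m$. Suppose a $(\rho/4,e^{-\Lambda})$-DP algorithm on $X$ outputs a function $g$ with $|g|\le1$. Except with probability $2me^{-\Lambda}$,
\[
 Pg\le\widehat P(g+\rho|g|)+\frac{8\Lambda}{\rho m}.
\]
\end{lemma}
\begin{proof}
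Put $\Gamma=Pg-\widehat P(g+\rho|g|)$, $\beta=\rho m/8$, $\gamma=\Lambda/\beta$ and $F=\min\{1,e^{\beta(\Gamma-\gamma)}\}$. For fixed $g$, replacing a record changes $\Gamma$ by at most $2/m$. It therefore changes $F$ by a factor of at most $e^{\rho/4}$.

Let $z'\sim P$ be fresh. Replace $z_i$ by $z'$, first in the algorithm's input and then in $F$. Privacy and exchangeability give
\[
 \E[Fg_+(z')]\le e^{\rho/2}\E[Fg_+(z_i)]+e^{-\Lambda},\qquad
 \E[Fg_-(z_i)]\le e^{\rho/2}\E[Fg_-(z')]+e^{-\Lambda}.
\]
Average over $i$, and use $e^{\rho/2}\le1+\rho$ and $e^{-\rho/2}\ge1-\rho$. This yields $\E[F\Gamma]\le2e^{-\Lambda}$.

When $\Gamma<0$, we have $F|\Gamma|\le e^{-\Lambda}/\beta\le\gamma e^{-\Lambda}$. Hence $\gamma\Pr\{\Gamma\ge\gamma\}\le(2+\gamma)e^{-\Lambda}$. Finally, $2/\gamma+1\le2m$.
\end{proof}

\subsection{The reweighted average}
We reduce vector means to scalar means as in \citet{fgv}. By the theorem of \citet{kashin}, there are an absolute constant $K_0$ and a matrix $V\in\R^{D\times2D}$, with $\norm V_\op\le1$, such that every vector in the Euclidean unit ball equals $K_0Vc/\sqrt{2D}$ for some $c\in[-1,1]^{2D}$. At step $t$, let $c_t(z)$ be the coefficient vector of least Euclidean norm representing $\nabla\ell(Y_t;z)/C$. Let $\Phi_t$ consist of its $2D$ coordinate functions and their negatives.

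Set $m=\lfloor N/\Lambda\rfloor$ and $\theta=100\Lambda/\sqrt m$. If $m=0$ or $\theta>1$, then $N=O(\Lambda^3)$ and the choice $\bar G_t=0$ proves the proposition. Otherwise, put $\rho_j=2^{-j}\eps$ and let $J\ge0$ be least with $\rho_J\le\theta$. Then $J+1\le\Lambda$, so we can take disjoint parts $X_0,\ldots,X_J$ of the sample, each of size $m$.

Part $j$ carries a public function $h_j$, initially zero. It defines the weighted mean
\[
 M_j(\phi)=\widehat P_j\big[(1+\operatorname{clip}_{[-\rho_j,\rho_j]}(h_j))\,\phi\big].
\]
We also keep a counter $Q$, initially zero. At step $t$, proceed as follows.
\begin{enumerate}
\item For each $j<J$ and $\phi\in\Phi_t$, compute $x=M_j(\phi)-M_{j+1}(\phi)$. Raise an alarm at random, with log odds $\Lambda(x-2\theta)/\theta$.
\item At an alarm, make the updates
\[
 h_j\gets h_j-\theta\phi,\qquad h_{j+1}\gets h_{j+1}+\theta\phi/4,\qquad Q\gets Q+\theta^2/\rho_j^2,
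\]
and restart the pass. If $Q\ge4\Lambda$, stop all testing for the rest of the run.
\item After a pass without alarms, or if testing has stopped, set $\bar G_t=M_0(\nabla\ell(Y_t;\cdot))$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}, population case]
\emph{Bounds on every run.} The weights lie in $[0,2]$, so $\|\bar G_t\|_F\le2C$. Since $\rho_j>\theta$ for $j<J$, an alarm adds at most one to $Q$. Thus $Q\le5\Lambda$. It follows that at most $25\Lambda\rho_j^2/\theta^2$ alarms involve part $j$, and that
\begin{equation}
 \sup_z|h_j(z)|\le10\Lambda\rho_j^2/\theta.
 \label{eq:sup}
\end{equation}
There are at most $5\Lambda/\theta^2\le N$ alarms in total, and hence at most $4D\Lambda(T+N)$ tests.

\emph{Privacy.} Replace a record in $X_j$. In tests involving that part, the log odds change by at most
\[
 \xi=\frac{4\Lambda}{m\theta}=\frac{4\theta}{10^4\Lambda}.
\]
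Take $\lambda=8\Lambda/\rho_j$. If there are any tests, then $\rho_j>\theta/2$, so $\lambda\xi\le1/5$. Given the preceding transcript, a Gaussian release depends only on $X_0$ and has sensitivity $4C/m$. Also $\nu\ge100C\sqrt{T\Lambda}/(m\eps)$.

Apply Lemma~\ref{lem:test} and \eqref{eq:gaussian} successively along the transcript, and then use the bound on the number of alarms. This gives
\[
 \log\E e^{\lambda\mathcal L}
 \le\lambda^2\left(\frac{125\,\xi^2\Lambda\rho_j^2}{\theta^2}
 +\mathbf 1_{\{j=0\}}\frac{16\eps^2}{10^4\Lambda}\right)
 \le\frac{\lambda^2\rho_j^2}{64\Lambda}=\Lambda.
\]
Hence $\Pr\{\mathcal L>\rho_j/4\}\le e^{-\Lambda}$. The entire transcript is therefore $(\rho_j/4,e^{-\Lambda})$-DP in $X_j$. In particular, it is $(\eps,\delta)$-DP in the sample.

\emph{A good event.} Consider the following three conditions.
\begin{itemize}
\item[(a)] Every alarm has $x\ge\theta$, and every other test has $x\le3\theta$.
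\item[(b)] For each $j$, the final function $h_j$ satisfies
\[
 Ph_j\le\widehat P_j(h_j+\rho_j|h_j|)+80\Lambda^2\rho_j/(\theta m).
\]
\item[(c)] For all $t$ and $\phi\in\Phi_t$, we have $|P\phi-\widehat P_J\phi|\le2\theta$.
\end{itemize}
Each test violates (a) with conditional probability at most $e^{-\Lambda}$. For (b), apply Lemma~\ref{lem:gen} to $X_j$ with $\rho=\rho_j$, normalizing $h_j$ by \eqref{eq:sup}. For (c), apply it to $X_J$ with $\rho=\theta$. Since $\Lambda\le N$ and $2m\le N$, all three conditions hold except with probability $13DTN^2e^{-\Lambda}\le1/N$. Work on this event.

\emph{Testing never stops.} We may assume $J\ge1$. Let $H_j$ be the Huber function with $H_j(0)=0$ and $H_j'=\operatorname{clip}_{[-\rho_j,\rho_j]}$. Define
\[
 \Psi=\sum_{j=0}^J\rho_j^{-2}\,\widehat P_j\big(h_j+H_j(h_j)\big).
\]
Each $H_j'$ is $1$-Lipschitz, and $\rho_{j+1}^{-2}=4\rho_j^{-2}$. By (a), an alarm between parts $j$ and $j+1$ changes $\Psi$ by at most
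\[
 \rho_j^{-2}\left(-\theta x+\frac{\theta^2}2+\frac{\theta^2}8\right)\le-\frac{3\theta^2}{8\rho_j^2}.
\]
So $\Psi\le-3Q/8$ at the end of the run.

For a lower bound, note that every update preserves $\sum_j\rho_j^{-2}h_j=0$. Also $H_j(h)\ge\rho_j|h|-\rho_j^2/2$ and $\sum_j\rho_j^{-1}\le4/\theta$. Condition (b) now gives
\[
 \Psi\ge P\Big(\sum_j\rho_j^{-2}h_j\Big)-\frac{J+1}2-\frac{320\Lambda^2}{\theta^2m}\ge-\Lambda.
\]
Thus $Q\le8\Lambda/3<4\Lambda$, and every release follows a pass without alarms.

\emph{Accuracy.} At a release, (a) gives $|M_j(\phi)-M_{j+1}(\phi)|\le3\theta$ for every $j<J$ and $\phi\in\Phi_t$. The weights of part $J$ lie within $\theta$ of one, so (c) gives $|M_J(\phi)-P\phi|\le3\theta$. Hence $|M_0(\phi)-P\phi|\le3\Lambda\theta$.

By Fubini's theorem and dominated convergence, $\nabla f(Y_t)=P\nabla\ell(Y_t;\cdot)$ almost surely. The Kashin representation therefore gives
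\[
 \|\bar G_t-\nabla f(Y_t)\|_F\le3K_0C\Lambda\theta.
\]
Outside the good event, this error is at most $3C$. Its second moment is thus $O(C^2\Lambda^5/N)$, and conditional Jensen's inequality proves \eqref{eq:oracle}.
\end{proof}

\section{Descent and stationarity}
\label{app:descent}
\subsection{Gaussian smoothing}
\begin{lemma}
\label{lem:smoothing}
Let $f$ be $C$-Lipschitz in $\norm\cdot_F$, and let $0<\rho\le r/\bar\omega$.
\begin{enumerate}
\item The gradient $\nabla\Heat_\rho f(W)=\E\nabla f(W+\rho Z)$ is $(C/\rho)$-Lipschitz in $\norm\cdot_F$.
\item The Goldstein error satisfies $\err(W)\le\norm{\nabla\Heat_\rho f(W)}_F+2C/N^2$.
\item Under Assumption~\ref{ass:nonsmooth}, $\Heat_\rho f(W_0)-\inf f\le\Delta+2C\rho/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The gradient formula follows from Rademacher's theorem and dominated convergence. Differentiating the Gaussian density shows that its derivative in direction $H$ is $\rho^{-1}\E[\nabla f(W+\rho Z)\inner ZH]$. This has norm at most $C\norm H_F/\rho$.

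Let $A=\{Z:\norm Z\le\bar\omega\}$. The norm is $1$-Lipschitz in $\norm\cdot_F$, so Gaussian concentration gives $p:=\Pr(A^c)\le N^{-2}$. On $A$, the point $W+\rho Z$ lies within radius $r$ of $W$. Conditioning on $A$ changes the mean gradient by at most $2Cp$. This proves the second claim.

Let $h(Z)$ be the Euclidean distance from $Z$ to $A$. It is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}h\le1$. It vanishes on $A$, so
\[
 (\E h)^2\le p\,\E h^2\le p\big(1+(\E h)^2\big).
\]
Thus $\E h\le2/N$. The third claim follows from $f(W_0+\rho Z)\le\inf f+\Delta+C\rho h(Z)$.
\end{proof}

\subsection{The finite-horizon theorem}
\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Put $g_t=\nabla u_{t-1}(W_{t-1})$, where $u_t=f$ in the smooth case. The probe is independent of the past, so $\E[\nabla f(Y_t)\mid W_{t-1}]=g_t$. Since $g_t$ is $\mathcal H_t$-measurable, \eqref{eq:oracle} and Young's inequality give
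\begin{equation}
 \E\inner{g_t}{\bar G_t}\ge\tfrac12\E\norm{g_t}_F^2-\tfrac12b^2.
 \label{eq:align}
\end{equation}

\emph{Nonsmooth objectives.} Since $s_{t-1}\ge s/\sqrt2$, the gradient of $u_{t-1}$ is $(\sqrt2C/s)$-Lipschitz. Combining this with \eqref{eq:heat}, \eqref{eq:oracle} and \eqref{eq:align} gives
\[
 \E u_t(W_t)\le\E u_{t-1}(W_{t-1})-\frac\eta2\E\norm{g_t}_F^2
 +\frac{\eta b^2}2+\frac{2\sqrt2\,\eta^2C^3}s.
\]
Sum over $t$. We have $u_T\ge\inf f$, and Lemma~\ref{lem:smoothing} bounds $u_0(W_0)$. Therefore
\begin{align*}
 \frac1T\sum_t\E\norm{g_t}_F^2
 &\le\frac{2(\Delta+2Cs/N)}{\eta T}+\frac{4\sqrt2\,\eta C^3}s+b^2\\
 &=2\sqrt2\,SC\kappa\bar\omega+\frac{4\sqrt2\,C^2\kappa}N+\frac{4C^2}{\kappa T}+b^2\\
 &\le3SC\kappa\bar\omega+7C^2\kappa^2+b^2.
\end{align*}
The last line uses $\kappa\ge1/N$ and $T=4N^3$. Jensen's inequality and the second claim of Lemma~\ref{lem:smoothing} complete this case.

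\emph{Smooth objectives.} Apply the smoothness inequality first to the centered noise and then to the step $-\eta\bar G_t$. With \eqref{eq:align}, this gives
\[
 \E f(W_t)\le\E f(W_{t-1})-\frac\eta2\E\norm{g_t}_F^2+\frac{\eta b^2}2
 +\frac{L\eta^2}2(4C^2+\nu^2\omega^2).
\]
We have $4C^2\le\nu^2\omega^2$. Summing over $t$ and substituting the chosen stepsize gives
\[
 \frac1T\sum_t\E\norm{g_t}_F^2
 \le\frac{2\Delta}{\eta T}+2L\eta TC^2\kappa^2\omega^2+b^2
 =4SC\kappa\omega+b^2.
\]
Jensen's inequality again proves the claim.
\end{proof}

\section{The lower bound}
\label{app:lower}
\subsection{A fingerprinting inequality}
We use the following standard correlation bound \citep{dssuv}.

\begin{lemma}
\label{lem:fingerprint}
Let $\vartheta$ be uniform on $[-1,1]^d$. Given $\vartheta$, let $x_1,\ldots,x_m\in\{\pm1\}^d$ have independent entries, with each $x_i$ having mean $\vartheta$. If $M$ is $(\eps,\delta)$-DP in these records and $\norm M_2\le\sqrt d$, then
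\[
 \E\inner\vartheta M\le m(\eps\sqrt d+2d\delta).
\]
\end{lemma}
\begin{proof}
Differentiating the product likelihood gives
\[
 \E\Big[M_j\sum_i(x_{ij}-\vartheta_j)\,\Big|\,\vartheta\Big]
 =(1-\vartheta_j^2)\,\partial_j\E[M_j\mid\vartheta].
\]
Put $A_i=\inner M{x_i-\vartheta}$. Integration by parts yields $\sum_i\E A_i=2\E\inner\vartheta M$.

Define $A_i'$ in the same way, but compute $M$ with $x_i$ replaced by a fresh copy. Then $\E A_i'=0$, $\E(A_i')^2\le d$ and $|A_i|,|A_i'|\le2d$. Applying privacy to the positive and negative parts gives
\[
 \E A_i\le\sinh(\eps)\,\E|A_i'|+4d\delta\le2\eps\sqrt d+4d\delta.
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{The hard instance}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate so that $W_0=0$, and transpose matrices so that all columns have length $w$. Choose $k=\lfloor k_*\rfloor$ columns, and denote them by $v_1,\ldots,v_k$. Set
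\[
 d=wk,\qquad m=\Big\lfloor\frac{\sqrt d}{50\eps}\Big\rfloor,\qquad
 a=\frac{Cm}{2N\sqrt d},\qquad\sigma=a\sqrt w.
\]
The bounds on $k_*$ imply
\[
 1\le m\le N,\qquad C\zeta/200\le\sigma\le C\zeta/100,\qquad k\sigma\le S/100.
\]
Let $\psi:\R^w\to\R$ be the Huber function with $\psi(0)=0$ and $\nabla\psi(v)=\sigma v/\max\{\rho,\norm v_2\}$. The scale $\rho$ is chosen below. For a record $x\in\{0\}\cup\{\pm1\}^{w\times k}$, define
\[
 \ell(W;x)=\sum_{j=1}^k\psi(v_j)-\frac C{2\sqrt d}\inner x{(v_1,\ldots,v_k)}.
\]
This loss is convex. It is $C$-Lipschitz because $\sigma\sqrt k\le C/2$.

Draw $\vartheta$ uniformly from $[-1,1]^d$. For empirical risk, use $m$ records as in Lemma~\ref{lem:fingerprint} and $N-m$ zero records, and let $y$ be the mean of the nonzero records. For population risk, let a record be such a sign vector with probability $m/N$ and zero otherwise, and put $y=\vartheta$. In both cases,
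\begin{equation}
 \nabla f(W)=a(M(W)-y),\qquad M(W)_j=\frac{\sqrt w\,v_j}{\max\{\rho,\norm{v_j}_2\}}.
 \label{eq:hard}
\end{equation}

\emph{The assumptions hold.} Each column of $ay$ has length at most $\sigma$. Also $\sigma\norm v_2-\sigma\rho/2\le\psi(v)\le\sigma\norm v_2$, and $\norm{v_j}_2\le\norm W_\op$. Hence
\[
 -k\sigma\rho/2\le f(W)\le2k\sigma\norm W_\op.
\]
For Assumption~\ref{ass:nonsmooth}, take $\rho=10r$. The gap on the initial ball is then at most $7k\sigma r\le\Delta$.

For Assumption~\ref{ass:smooth}, take $\rho=\sqrt{\Delta/L}$. The initial gap is at most $k\sigma\rho/2\le\Delta$. The nuclear norm is at most the sum of the column norms, so
\[
 \norm{\nabla f(W)-\nabla f(W')}_*\le\frac{k\sigma}\rho\norm{W-W'}_\op\le L\norm{W-W'}_\op.
\]

\emph{Frobenius error.} Write $M=M(\widehat W)$. It is private and has norm at most $\sqrt d$. Lemma~\ref{lem:fingerprint} gives $\E\inner\vartheta M\le d/25$. In the population case, we apply the lemma conditionally on the positions of the nonzero records, whose expected number is $m$.

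In the empirical case, the posterior mean of $\vartheta$ is $my/(m+2)$. Thus $\E\inner yM\le3d/25$ in both cases. Since $\E\norm y_F^2\ge d/3$, we obtain
\begin{equation}
 \E\inner y{y-M}\ge d/5.
 \label{eq:correlation}
\end{equation}
As $\norm y_F\le\sqrt d$, equation \eqref{eq:hard} gives $\E\|\nabla f(\widehat W)\|_F\ge\sigma\sqrt k/5$.

Under Assumption~\ref{ass:nonsmooth}, the gradient changes by at most $\sigma\sqrt k\,r/\rho=\sigma\sqrt k/10$ within radius $r$. So $\E\,\err(\widehat W)\ge\sigma\sqrt k/10$ under either assumption. This is an average over instances, so some instance attains it.

\emph{Nuclear error.} The part $y^{(j)}$ of $y$ in matrix $j$ has shape $w\times k_j$ with $k_j\le w$. Its entries are independent, centered and bounded by one. Hence $\E\|y^{(j)}\|_\op\le K_1\sqrt w$ for an absolute constant $K_1$ \citep[Section~4.4]{vershynin}. By Markov's inequality, $\|y^{(j)}\|_\op>20K_1\sqrt w$ with probability at most $1/20$. On that event, the matrix contributes at most $2wk_j$ to the inner product in \eqref{eq:correlation}. On its complement, use the duality of the operator and nuclear norms. This gives
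\[
 d/5\le20K_1\sqrt w\,\E\norm{y-M}_*+d/10.
\]
Therefore $\E\|\nabla f(\widehat W)\|_*\ge k\sigma/(200K_1)$.

\emph{Sampling error.} Use one scalar entry $v$ of $W$. Let $x\in\{\pm1\}$ have mean $\gamma y$, where $\gamma=1/(4\sqrt N)$ and $y$ is a uniform sign. Take the loss $\psi(v)-Cxv/2$, now with $\sigma=C\gamma/2$ and with the same choices of $\rho$. Since $\sigma\le S/8$, the assumptions hold as above, and $f'(v)=\sigma(M-y)$ with $|M|\le1$.

The two laws of the sample have relative entropy at most $3N\gamma^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\E|M-y|=1-\E[yM]\ge1/2$. The expected error is at least $\sigma(1/2-1/10)=C/(20\sqrt N)$.
\end{proof}
\end{document}
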